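# Repeated unfollowing, peripheral agents and the wisdom of crowds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies naive learning when, in every period, agents permanently unfollow any neighbour whose belief is too far from their own. Networks are undirected, agents weight their neighbours equally and share a self-weight of at least one half, and signals are i.i.d. and atomless. Our main result concerns large random networks whose degree distribution is broad enough to include agents with very few links, and whose average degree diverges but is at most a small power of the population. At any positive level of tolerance, almost everyone learns the truth if and only if every hole in the support of the signals is narrower than that tolerance. Camps may form, but chains of poorly connected agents reunite them. In contrast, for some signal distributions that satisfy this condition, society splits for ever on every network whose minimum degree grows faster than the logarithm of the population. Adding a vanishing share of links can therefore make a shock election permanent.

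> *My good opinion once lost is lost for ever.*
>
> Mr Darcy, in J. Austen, *Pride and Prejudice*, 1813.

People decide whom to stop listening to throughout a debate. A contact who seemed reasonable at first may drift out of range later, and each unfollowing changes how beliefs move and so who is unfollowed next. Does this feedback merely delay the aggregation of information, or does it prevent it?

Existing work points both ways. Gallo and Langtry (2020) let agents cut links once, before learning begins. On a reversible network that survives this cut, the consensus is unchanged, and with enough self-weight it arrives later. In bounded confidence models, agents revise their links in every period, and simulations show society breaking into camps. We study the case that Gallo and Langtry set aside for tractability. As in their model, links are cut completely, the freed weight goes to the agent herself, and no link is restored. The difference is that cutting never stops.

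Our main result is that the crowd remains wise in random networks with a broad degree distribution, such as an exponential one. The average degree $d$ must be large, but at most a small power of the population $n$. Suppose that the signal distribution is atomless and has no hole wide enough to divide society at the outset. Then, however strong the bias, almost all beliefs are close to the truth after a number of periods that is polynomial in $d$ and does not otherwise depend on $n$. The condition on holes is necessary.

The agents responsible are those with the fewest links. Well-connected agents may split into camps within a few periods. But a large network contains small trees of peripheral agents that are attached to two camps and absorb their movements. We show that most of these bridges survive long enough to pull the camps together.

Our second result shows what happens without such agents. At every interior strength of bias, some signal distribution satisfying the same condition divides society permanently on *every* network with minimum degree much larger than $\log n$. Giving everyone a few extra contacts can thus destroy learning. An application shows that it can also turn a temporary electoral upset into a permanent one.

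**Literature review.** Three strands of work are relevant.

**Social learning.** Agents update as in DeGroot (1974). Golub and Jackson (2010) show that a large society with a fixed network is wise when no agent retains a non-vanishing influence. Gallo and Langtry (2020) introduce the cutting rule we use. Because they apply it once, their process is linear. Ours is nonlinear and discontinuous, and the final network depends on the whole history of beliefs.

**Bounded confidence.** In Hegselmann and Krause (2002) and Deffuant et al. (2000), an ignored neighbour is heard again as soon as her belief comes back into range. Fortunato (2005) argues from simulations that networks with diverging average degree have the same consensus threshold as the complete network. The closest work to ours is Schawe et al. (2021). Their simulations suggest that the consensus threshold vanishes on large sparse random networks, and they attribute this to bridges of several agents between clusters. The idea that bridges restore consensus is theirs. To our knowledge, Theorem 1 is the first proof that it does so at every level of tolerance. Our theorem concerns permanent cuts and broad degree distributions, so it does not settle their conjecture for the Hegselmann–Krause rule.

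**Adaptive networks.** Kozma and Barrat (2008) simulate a model in which discordant links are rewired. Eichhorn et al. (2025) analyse the deletion of links in a voter model with two opinions.

## 1 Model

**Agents and the network.** There are $n$ agents on an undirected graph with adjacency matrix $G$. Agent $i$ has $k_i$ neighbours. She puts weight $\eta/k_i$ on each of them and $1-\eta$ on herself, where $\eta\in(0,\frac12]$. An isolated agent never updates.

Initial beliefs $x_{i0}$ are signals drawn independently of each other and of $G$ from an atomless distribution $F$ on $[0,1]$. We call its mean $\mu$ the *truth*. A *hole* is a bounded component of the complement of the support of $F$. Let $\operatorname{gap}(F)$ be the length of the longest hole, or zero if there is none.

**Confirmation bias.** The strength of bias is $q\in[0,1)$, and $r=1-q$ is the agents' *tolerance*.

**Definition 1.** A link $ij$ is *live* in period $t$ if $|x_{it'}-x_{jt'}|\le r$ for all $t'\le t$. Under *repeated unfollowing*,

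$$x_{i,t+1}=x_{it}+\frac{\eta}{k_i}\sum_{j:\ ij\text{ live in }t}(x_{jt}-x_{it}).$$

Imposing the test only at $t'=0$ gives the rule of Gallo and Langtry (2020).

**Learning.** We hold $F$, $q$ and $\eta$ fixed and let $n\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

**Definition 2.** Society *learns the truth by period $t_n$* if

$$\sup_{t\ge t_n}\ \frac1n\sum_i(x_{it}-\mu)^2\to0\quad\text{in probability.}$$

**Two classes of networks.** A sequence of networks is *well connected* if $\min_i k_i/\log n\to\infty$. No other structure is imposed.

A *random network* is formed as in Chung and Lu (2002), with an allowance for homophily. Agents have i.i.d. *sociabilities* $w_i>0$, drawn from a fixed distribution with mean 1. Given these, pairs are linked independently with probabilities

$$p_{ij}=\min\{1,\ h_{ij}w_iw_j\,d/n\}.$$

The numbers $h_{ij}=h_{ji}\in[1/H,H]$ are deterministic and otherwise arbitrary, and $H$ is fixed. The average degree is of order $d$. We always assume that $d\to\infty$ and $d\le\sqrt n$.

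**Assumption 1** (Broad degrees). There is $\beta>0$ such that $\Pr(x<w_i\le2x)\ge x^\beta$ for all small $x>0$.

**Discussion.** Assumption 1 holds for exponential, gamma and Weibull sociabilities, and for Lomax sociabilities with finite mean, which have a power-law upper tail. It allows the share of agents with a handful of links to vanish like any fixed power of $1/d$. It fails for Erdős–Rényi networks, where $w_i\equiv1$ and this share is exponentially small.

## 2 How repeated unfollowing affects learning

Section 2.1 describes the medium run. Section 2.2 gives the main result on the long run, and Section 2.3 turns to well-connected networks. All proofs are in the Appendix.

### 2.1 Camps

Call $F(x_{i0})$ the *rank* of agent $i$. In the medium run, society sorts by rank.

**Proposition 1.** *There is a division of the ranks into $L\le1+1/r$ intervals, called camps, with beliefs $\alpha_1<\dots<\alpha_L$ at least $r$ apart. These depend only on $F$, $q$ and $\eta$, and have the following property. On random networks and on well-connected networks, for every $\epsilon>0$ and every sufficiently large fixed $t$, w.h.p. all but $\epsilon n$ agents are within $\epsilon$ of their camp's belief in period $t$.*

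The two classes of networks thus look alike in the medium run. They can differ completely in the long run.

### 2.2 Consensus

**Theorem 1.** *Consider random networks that satisfy Assumption 1, and let $q<1$.*

*(i) Suppose $\operatorname{gap}(F)<1-q$. There is a constant $A$, depending only on $F$, $q$, $\eta$ and $\beta$, such that if $d\to\infty$ and $d^A\le n$, society learns the truth by period $d^A$.*

*(ii) Suppose $\operatorname{gap}(F)\ge1-q$. Then society does not learn the truth by any period, on these or any other networks.*

In particular, if $F$ has a positive density, part (i) applies at every $q<1$. The constant $A$ that our proof supplies is very large, and we have not tried to reduce it.

The intuition starts from a chain of agents who listen only to their two neighbours in the chain. Such a chain can span a large disagreement in small steps. On its own it may snap when a camp moves quickly, so each end needs a tree in which agents listen mostly to those nearer the camp. Each layer of the tree smooths the movements of the previous one. We call the whole structure a *bridge*. A live link cannot carry disagreement indefinitely, so camps joined by intact bridges must converge.

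The difficulty is that bridges are rare. Showing that 99% of a camp stays together says nothing about the few agents to whom bridges are attached. We need a bound on the share of agents who ever stray from their camp that is smaller than any given power of $1/d$. We also need it far beyond the horizon on which a mean-field approximation is valid. Lemma A.6 provides this bound.

### 2.3 Well-connected networks

**Theorem 2.** *For every $q\in(0,1)$ and $\eta\in(0,\frac12]$ there is an atomless $F$ with $\operatorname{gap}(F)<1-q$ for which the following holds. On every well-connected sequence of networks, w.h.p. society splits in period 1 into two groups, each of non-vanishing population share, whose beliefs stay more than $1-q$ apart for ever.*

Take this $F$ and a network from Theorem 1 with $d=n^{1/A}$. Society learns the truth. Now give every agent about $(\log n)^2$ further contacts, chosen independently of the signals. The new links are a vanishing share of the total, yet society is now permanently polarized. An agent with many contacts is drawn into one camp and loses her links to the other, so she can no longer serve in a bridge.

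Some signal distributions need no bridges. The usual benchmark is one of them.

**Proposition 2.** *Let $F$ be uniform on $[0,1]$ and let $q<1$. On well-connected networks, and on random networks with or without Assumption 1, society learns the truth by period $t_n$ for every $t_n\to\infty$.*

This covers the complete network, on which simulations of the Hegselmann–Krause rule fail to reach consensus when tolerance is below about $0.19$ (Schawe et al., 2021).

## 3 Shock elections

Following Gallo and Langtry (2020), suppose each agent votes Left if her belief is below $\frac12$ and Right if it is above, and that the majority wins. We call a victory for the Right a *shock* if both the initial majority and the truth favour the Left.

**Proposition 3.** *Let $q=0.7$ and $\eta\in(0,\frac12]$. There are an atomless $F$ with $\mu<\frac12$ and a period $t_0$ such that the Left wins in period 0 w.h.p., and:*

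*(i) on the networks of Theorem 1(i), the Right wins w.h.p. in each fixed period $t\ge t_0$, but w.h.p. the Left wins every election from period $d^A$ onwards;*

*(ii) on well-connected networks, w.h.p. the Right wins every election from period $t_0$ onwards.*

**An example.** The proof uses an electorate in which 40% of signals are spread over roughly $[0,0.15]$ and 60% over $[0.45,0.6]$. The Left starts with 60% of the vote and the truth is about $0.345$. After one period, the larger group has lost almost all contact with the smaller one. It converges towards $0.525$ and takes its left-leaning members with it, so the Right obtains 60%. Whether this result is ever reversed depends on agents who carry almost no weight in the network.

## 4 Conclusion

Repeated unfollowing can divide a society that a single round of unfollowing leaves connected. In large and sufficiently sparse random networks with broad degrees, the division is temporary. When everyone has many contacts, it can be permanent. Average degree does not distinguish the two cases.

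Three questions remain open. The first is whether Theorem 1 extends to Erdős–Rényi networks of large constant degree, where bridges are exponentially rare. The second is whether it survives when agents restore links. The third is whether Theorem 2 holds for some $F$ with a positive density, since our example has a hole.

## A Proofs

Let $u_0$ be the quantile function of $F$ on $(0,1)$. It is strictly increasing because $F$ is atomless. The ranks $m_i$ are i.i.d. uniform, and $x_{i0}=u_0(m_i)$ almost surely. Write $K=\sum_ik_i$, $s_i=k_i/K$ and $\Delta z_t=z_{t+1}-z_t$.

**Some existing results.** We use three standard bounds (Boucheron et al., 2013; Massart, 1990).

- *Bernstein.* A sum of independent centred variables, each bounded by $b$ and with total variance $v$, exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2v+2by/3))$.
- *Chernoff.* A sum $X$ of independent indicators satisfies $\Pr(X\ge y)\le(e\,\mathbb EX/y)^y$.
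- *DKW.* The empirical distribution function of $k$ i.i.d. draws is uniformly within $\zeta$ of the true one, except with probability at most $2e^{-2k\zeta^2}$.

**The continuum society.** Say that ranks $m$ and $m'$ are *linked* in period $t$ if $|u_{t'}(m)-u_{t'}(m')|\le r$ for all $t'\le t$. Let $N_t(m)$ be the set of ranks linked to $m$, and define

$$u_{t+1}(m)=u_t(m)+\eta\int_{N_t(m)}\big(u_t(z)-u_t(m)\big)\,dz.$$

An interval of ranks is *safe* if the supremum over $t$ of the oscillation of $u_t$ on it is strictly below $r$. The use of order preservation and monotone partial integrals in the next lemma follows Blondel et al. (2010).

**Lemma A.1.** *Each $u_t$ is strictly increasing. There are at most $1/r$ points that divide $(0,1)$ into open intervals $J_1,\dots,J_L$ such that:*

*(a) $u_t\to\alpha_g$ uniformly on compact subsets of $J_g$, where $\alpha_{g+1}-\alpha_g\ge r$;*

*(b) every point of $J_g$ has a safe neighbourhood;*

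*(c) two ranks in different intervals are eventually unlinked.*

*Proof.* Suppose $u_0,\dots,u_t$ are strictly increasing. Then whenever two ranks are linked, so are all pairs between them. Take $m<m'$, let $y=u_t(m')-u_t(m)$, and consider

$$\mathbf 1_{N_t(m')}(z)\big(u_t(z)-u_t(m')\big)-\mathbf 1_{N_t(m)}(z)\big(u_t(z)-u_t(m)\big).$$

If $z$ is linked only to $m'$ then $z>m$, and if it is linked only to $m$ then $z<m'$. In all cases the expression is at least $-y$. Hence $u_{t+1}(m')-u_{t+1}(m)\ge(1-\eta)y>0$.

The functions $U_t(m)=\int_0^mu_t$ are convex and uniformly bounded. Interactions within $(0,m)$ cancel, so

$$\Delta U_t(m)=\eta\iint_{z<m<z',\ z'\in N_t(z)}\big(u_t(z')-u_t(z)\big)\,dz\,dz'\ge0.\tag{A.1}$$

Thus $U_t$ converges to a convex function. Call its right derivative $u_\infty$. By convexity, $u_t\to u_\infty$ at every continuity point of $u_\infty$. Since (A.1) tends to zero, $u_\infty$ is constant strictly between any two ranks that are linked for ever.

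Let $m$ be a point at which the jump of $u_\infty$ is below $r$, possibly zero. Then every $u_t$ has a jump below $r$ at $m$. Otherwise the two sides of $m$ would be unlinked from then on, each would average only within itself, and the jump would stay at least $r$.

Choose continuity points $m^-<m<m^+$ with $u_\infty(m^+)-u_\infty(m^-)<r$. On $[m^-,m^+]$, the oscillation of $u_t$ is bounded away from $r$ from below for all large $t$. Shrinking the interval deals with the finitely many earlier periods. So $m$ has a safe neighbourhood, on which $u_\infty$ is constant.

It follows that $u_\infty$ is a step function with jumps of at least $r$. Let $J_g$ be its steps. Parts (b) and (c) have been shown, and the convergence in (a) is uniform by monotonicity. ∎

A sequence of sets of agents $R$ is *representative* if two conditions hold uniformly over $i\in R$. The share of $i$'s neighbours outside $R$ tends to zero, and the empirical distribution function of their ranks tends uniformly to the uniform one.

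**Lemma A.2.** *If $R$ is representative, then $\max_{i\in R}|x_{it}-u_t(m_i)|\to0$ for each fixed $t$.*

*Proof.* Suppose the errors up to period $t$ are at most $\zeta_n\to0$. A link between $i,j\in R$ is live exactly when $m_j\in N_t(m_i)$, unless $|u_{t'}(m_i)-u_{t'}(m_j)|$ is within $2\zeta_n$ of $r$ for some $t'\le t$. The exceptional values of $m_j$ form at most $2(t+1)$ intervals. Their lengths tend to zero uniformly in $m_i$, because each $u_{t'}$ is strictly increasing. They therefore account for a share $o(1)$ of $i$'s neighbours.

The function $z\mapsto\mathbf 1_{N_t(m_i)}(z)(u_t(z)-u_t(m_i))$ has total variation at most 4. Its average over $i$'s neighbours is thus within $o(1)$ of its integral. This proves the claim for $t+1$. ∎

**The random network.** Let $\ell=\log d$, and call $i$ *ordinary* if $w_i\in[1/\ell,\ell]$. For a set $S$ of ordinary agents, let $\Gamma(S)$ be the set of ordinary agents with at least $d/\ell^2$ neighbours in $S$. For integers $M\ge1$, put $\psi(M)=\mathbb E[w_i\mathbf 1\{w_i\notin[1/M,M]\}]$, which tends to zero as $M\to\infty$.

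**Lemma A.3.** *W.h.p. a random network has the following properties.*

*(a) $\big|\sum_{i\ne j}(G_{ij}-p_{ij})f_if'_j\big|\le nd^{2/3}$ for all $f,f'\in[-1,1]^n$.*

*(b) $|\Gamma(S)|\le|S|/\sqrt d$ for every set $S$ of at most $n/\ell^6$ ordinary agents.*

*(c) $\sum_{i\in S}k_i\le d^{3/2}\sqrt{n|S|}$ for every set $S$ of ordinary agents.*

*(d) There is a representative set $R$ of ordinary agents that omits at most $2ne^{-d^{1/5}}$ of them. Every $i\in R$ has $k_i\ge dw_i/(2H)$. For each fixed $M$, at most a share $2H^2\psi(M)+o(1)$ of her neighbours have sociability outside $[1/M,M]$, uniformly in $i$.*

*Proof.* Condition on the sociabilities. By the law of large numbers, we may assume that their average tends to 1, that the sample analogue of each $\psi(M)$ converges, and that $\max_iw_i=o(n)$.

(a) By bilinearity it suffices to consider the $4^n$ pairs of sign vectors. For each pair the sum has variance $O(nd)$. Bernstein's bound gives a failure probability of at most $2\exp(-cnd^{1/3})$ for some $c>0$.

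(b) Suppose the claim fails for a set $S$ of size $\sigma\ge1$. Choose $S'\subseteq\Gamma(S)$ of size $\sigma'=\lceil\sigma/\sqrt d\rceil\le\sigma$. There are at least $y=\sigma'd/(2\ell^2)$ distinct links between $S$ and $S'$, while the expected number is at most $\sigma\sigma'Hd\ell^2/n$. For given sets and large $d$, this has probability at most

$$(2eH\ell^4\sigma/n)^y\le(\sigma/n)^{y/4}\le(\sigma/n)^{5\sigma}.$$

There are at most $(en/\sigma)^{2\sigma}\le(n/\sigma)^{4\sigma}$ pairs of sets. The total probability is at most $\sum_{\sigma\ge1}\ell^{-6\sigma}\to0$.

(c) The sum of $k_i^2$ over ordinary agents has expectation $O(nd^2\ell^2)$, so it is at most $nd^3$ w.h.p. Apply the Cauchy–Schwarz inequality.

(d) An ordinary agent has expected degree between $(1-o(1))dw_i/H$ and $2Hd\ell$. Her expected number of neighbours with sociability outside $[1/M,M]$ is at most $Hdw_i(\psi(M)+o(1))$.

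Put her in $Z_0$ if her degree, or one of these counts with $M\le\ell$, is more than $d^{2/3}$ from its mean. Also put her in $Z_0$ if the distribution function of her neighbours' ranks is more than $1/\ell$ from uniform. By the Bernstein and DKW bounds this has probability $O(\ell e^{-d^{1/4}})$. Hence $|Z_0|\le ne^{-d^{1/5}}$ w.h.p.

The sets $Z_{j+1}=Z_0\cup\Gamma(Z_j)$ increase, and by (b) they never exceed $2|Z_0|$ in size. Let $R$ consist of the ordinary agents outside their union $Z$. Each $i\in R$ has fewer than $d/\ell^2=o(k_i)$ neighbours in $Z$. The stated bounds hold because $i\notin Z_0$. Letting $M$ grow shows that her share of non-ordinary neighbours is $o(1)$, so $R$ is representative. ∎

**Proof of Proposition 1.** On random networks, Lemma A.3 gives a representative set of size $(1-o(1))n$. On well-connected networks, the whole population is representative w.h.p., by the DKW bound with $\zeta=(\log n/\min_ik_i)^{1/3}$ and a union bound. Now apply Lemmas A.1(a) and A.2. ∎

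**Two lemmas on averaging.** Define

$$\bar x=\sum_is_ix_{i0},\qquad V_t=\sum_is_i(x_{it}-\bar x)^2,\qquad E_t=\frac1K\sum_{ij\text{ live in }t}(x_{it}-x_{jt})^2,$$

where each link is counted once.

**Lemma A.4.** *$V_t$ is the $s$-weighted variance of beliefs and is non-increasing. Moreover, for $\tau\ge1$,*

$$\sum_{t\ge0}E_t\le\frac1\eta,\qquad E_t\le\frac1{\eta(t+1)},\qquad\sum_{t\ge\tau}\sum_is_i(\Delta x_{it})^2\le\frac1\tau.$$

*Proof.* Write $x_{t+1}=(I-\eta\mathcal L_t)x_t$. In the $s$-weighted inner product, $\mathcal L_t$ is self-adjoint, annihilates constants and satisfies $0\preceq\mathcal L_{t+1}\preceq\mathcal L_t\preceq2I$. So the weighted mean is conserved. Also $E_t=\langle x_t,\mathcal L_tx_t\rangle$. Expanding squares and using $\eta\le\frac12$ gives

$$V_t-V_{t+1}\ge\eta E_t,\qquad E_t-E_{t+1}\ge\eta\langle\mathcal L_tx_t,\mathcal L_tx_t\rangle=\frac1\eta\sum_is_i(\Delta x_{it})^2.$$

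Sum these inequalities, noting that $V_0\le1$ and that $E_t$ is non-increasing. ∎

**Lemma A.5.** *Consider random networks. Suppose that for every $\epsilon>0$, w.h.p. there is a period $t\le t_n$ in which all but $\epsilon n$ beliefs lie in an interval of length $\epsilon$. Then society learns the truth by period $t_n$.*

*Proof.* Parts (a) and (d) of Lemma A.3 give $nd/(3H)\le K\le2Hnd$. They also give, for every set $S$ and fixed $M$,

$$\sum_{i\in S}s_i\le4H^2\Big(\frac{M|S|}{n}+\psi(M)\Big)+o(1),\qquad s_i\ge\frac{w_i}{4H^2n}\ \text{ for }i\in R.\tag{A.2}$$

The first inequality implies $\max_is_i\to0$, so $\bar x\to\mu$ in probability by Chebyshev's inequality. Together with the hypothesis, it also implies $V_{t_n}\to0$ in probability. By the second inequality, for all $t\ge t_n$,

$$\frac1n\sum_i(x_{it}-\mu)^2\le4H^2M\big(V_{t_n}+(\bar x-\mu)^2\big)+\Pr(w_i<1/M)+o(1).$$

Let $n\to\infty$ and then $M\to\infty$. ∎

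**Camps stay together.** The next lemma is the main step. It uses the Gaussian kernel of Schoenberg (1938), and an argument that shrinks exceptional sets in the manner of expander decoding (Sipser and Spielman, 1996).

**Lemma A.6.** *Consider random networks. Fix compact intervals $I_g\subset J_g$, an integer $M$, and $\epsilon,B>0$. For every sufficiently large fixed $\tau$ and any finite horizon $t^*=t^*(n)\ge\tau$, w.h.p. there are sequences $y_{gt}\in[0,1]$ such that:*

*(a) $|y_{g\tau}-\alpha_g|\le\epsilon$, and $|\Delta y_{gt}|\le\epsilon$ for $t\ge\tau$;*

*(b) among agents with sociability in $[1/M,M]$ and rank in some $I_g$, all but $n/d^B$ belong to $R$ and satisfy $|x_{it}-y_{gt}|\le\epsilon$ for every $t\in[\tau,t^*]$.*

*Proof.* **Step 1: constants.** We may assume $\epsilon\le r/2$. Fix an integer $P\ge2B+2$. We define levels $p=0,\dots,P$, starting from $I_g^0=I_g$, $M_0=M$ and $\epsilon_0=\epsilon$.

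Given level $p$, cover each $I_g^p$ by finitely many safe open subintervals of $J_g$. Choose $c_p>0$ so that, for every $m\in I_g^p$, one of them contains $[m-c_p,m+c_p]$. Set $\epsilon_{p+1}=\eta c_p\epsilon_p/3$. Choose compact intervals with $I_g^p\subseteq I_g^{p+1}\subset J_g$ and total length at least $1-\epsilon_{p+1}/4$. Choose $M_{p+1}\ge M_p$ with $2H^2\psi(M_{p+1})\le\epsilon_{p+1}/4$.

Let $R_g^p$ be the agents in $R$ with rank in $I_g^p$ and sociability in $[1/M_p,M_p]$, and let $R^p=\bigcup_gR_g^p$. By Lemma A.3(d), each agent in $R$ has at most a share $\epsilon_{p+1}/2+o(1)$ of her neighbours outside $R^{p+1}$.

By Lemmas A.1 and A.2, three facts hold in period $\tau$ when $\tau$, and then $n$, is large:

- Agents in $R_g^P$ are within $\epsilon_P/2$ of $\alpha_g$.
- No live link joins $R_g^P$ to $R_{g'}^P$ for $g\ne g'$.
- For any given safe interval, all links between agents of $R$ with ranks in it are live.

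**Step 2: most agents stay together.** Implied constants in this step do not depend on $\tau$ or $t^*$. For a sequence $z$ on $[\tau,t^*]$, define the Euclidean norm

$$\|z\|^2=z_\tau^2+\sqrt\tau\sum_{t=\tau}^{t^*-1}(\Delta z_t)^2+\frac1{\sqrt\tau}\sum_{t=\tau}^{t^*}z_t^2.$$

We have $z_{t+1}^2-z_t^2\le\sqrt\tau(\Delta z_t)^2+(z_t^2+z_{t+1}^2)/(2\sqrt\tau)$. Summing shows that $z_t^2\le\|z\|^2$, and this bound uses only terms dated $t$ or earlier.

Put $\kappa_{ij}=1-\exp(-\|x_i-x_j\|^2/2)$, where $x_i$ is $i$'s sequence of beliefs. For a link that is live in period $\tau$, let $z=x_i-x_j$. Let $Q_{ij}$ be $\|z\|^2$ with the last sum restricted to periods in which the link is live.

If the link is first dead in period $t\le t^*$, then $r<|z_{t-1}|+|\Delta z_{t-1}|\le2\sqrt{Q_{ij}}$. Otherwise $Q_{ij}=\|z\|^2$. In both cases $\kappa_{ij}\le4Q_{ij}/r^2$. Lemma A.4 now gives

$$\sum_{ij\text{ live in }\tau}\kappa_{ij}\le\frac{4K}{r^2}\Big(\frac1{\eta\tau}+\frac2{\sqrt\tau}+\frac1{\eta\sqrt\tau}\Big)=O\Big(\frac{nd}{\sqrt\tau}\Big).\tag{A.3}$$

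We next pass from linked pairs to all pairs. Let $\xi_i$ be the inner product of $x_i$ with a standard Gaussian vector for the norm $\|\cdot\|$. Then

$$1-\kappa_{ij}=\mathbb E_\xi[\cos\xi_i\cos\xi_j+\sin\xi_i\sin\xi_j].$$

This shows that $\sqrt{2\kappa_{ij}}$ is an $L^2$ distance, so $\sqrt\kappa$ obeys the triangle inequality. It also lets us apply Lemma A.3(a), which holds for all vectors simultaneously. For every set $U$,

$$\sum_{i\ne j\in U}p_{ij}\kappa_{ij}\le\sum_{i\ne j\in U}G_{ij}\kappa_{ij}+3nd^{2/3}.\tag{A.4}$$

Divide $I_g^P$ into finitely many cells of positive length, so that the union of any two adjacent cells is safe. W.h.p. each cell contains the ranks of order $n$ agents of $R_g^P$. Let $U$ consist of those in two adjacent cells. All links within $U$ are live in period $\tau$, and $p_{ij}\ge d/(HM_P^2n)$ on $U$. By (A.3) and (A.4), the average of $\kappa$ over $U\times U$ is $O(\tau^{-1/2})+o(1)$.

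The same bound holds for the average over $R_g^P\times R_g^P$. To see this, join any two agents through a uniformly chosen agent in each intermediate cell and use the triangle inequality.

By (A.2) and Lemma A.4, the average of $\sum_{t\ge\tau}(\Delta x_{it})^2$ over $R_g^P$ is $O(1/\tau)$. Hence some agent $i_g\in R_g^P$ satisfies

$$\frac1n\sum_{j\in R_g^P}\kappa_{i_gj}+\sum_{t\ge\tau}(\Delta x_{i_gt})^2=O(\tau^{-1/2})+o(1).$$

Set $y_{gt}=x_{i_gt}$. For large $\tau$ we have $|\Delta y_{gt}|\le\epsilon_P$, and (a) follows.

Let $S^p$ be the set of agents, in any $R_g^p$, with $|x_{it}-y_{gt}|>\epsilon_p$ for some $t\in[\tau,t^*]$. An agent $j\in S^P\cap R_g^P$ has $\kappa_{i_gj}\ge1-e^{-\epsilon_P^2/2}$. Therefore, for any prescribed $\gamma>0$, taking $\tau$ large ensures that $|S^P|\le\gamma n$.

**Step 3: an agent strays only if many of her neighbours do.** Let $p<P$ and $i\in R_g^p$. Suppose fewer than $\epsilon_{p+1}k_i/4$ of her neighbours are in $S^{p+1}$. We show that $i\notin S^p$.

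Call a neighbour *steady* if she is in $R_g^{p+1}\setminus S^{p+1}$ and her link to $i$ is live in period $\tau$. By Step 1, the other links of $i$ that are live in period $\tau$ make up a share of at most $\epsilon_{p+1}$. Counting neighbours whose rank is within $c_p$ of $m_i$ shows that the steady share $\pi$ is at least $2c_p-\epsilon_{p+1}-o(1)\ge c_p$.

In period $\tau$, agent $i$ is within $\epsilon_p$ of $y_{g\tau}$. Suppose she stays within $\epsilon_p$ up to period $t<t^*$. Her links to steady neighbours are then still live, since $\epsilon_p+\epsilon_{p+1}\le r$. Therefore

$$|x_{i,t+1}-y_{g,t+1}|\le(1-\eta\pi)\epsilon_p+\eta\pi\epsilon_{p+1}+\eta\epsilon_{p+1}+\epsilon_P\le\epsilon_p-\eta c_p\epsilon_p+3\epsilon_{p+1}=\epsilon_p.$$

By induction, $i\notin S^p$.

**Step 4: counting.** By Step 3, each agent in $S^p$ has at least $c'd$ neighbours in $S^{p+1}$, where $c'=\epsilon_P/(8HM_P)$. Lemma A.3(a) gives

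$$c'd\,|S^{P-1}|\le HM_P^2\gamma d\,|S^{P-1}|+nd^{2/3}.$$

Take $\gamma=c'/(2HM_P^2)$, which does not depend on $\tau$. Then $|S^{P-1}|=O(nd^{-1/3})$, which is below $n/\ell^6$ for large $d$.

For large $d$ we also have $S^p\subseteq\Gamma(S^{p+1})$. Applying Lemma A.3(b) repeatedly gives $|S^0|\le nd^{-(P-1)/2}\le nd^{-B-1/2}$. Adding the ordinary agents outside $R$ leaves the total below $n/d^B$. ∎

**Bridges.** Take two complete $b$-ary trees of depth $D\ge1$, and join their roots by a path with $\Lambda$ links. Call the leaves *anchors* and the other vertices *members*. A *bridge* is a copy of this graph in $G$ whose members have no further links.

**Lemma A.7.** *Let $a,a'$ be in the support of $F$, and let $\operatorname{gap}(F)<\rho<r$. There are $b,D,\Lambda$, a number $\delta>0$, and a target in the support of $F$ for each member, with the following property.*

*Let $y_t,y'_t\in[0,1]$ start at $a,a'$ and move by at most $\eta\rho$ per period. Suppose each member's signal is within $\delta$ of her target. Suppose also that, up to period $t^*$, the anchors of the two trees stay within $\delta$ of $y_t$ and $y'_t$ respectively. Then every link of the bridge is live in period $t^*$.*

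*Proof.* Let $\sigma=(r-\rho)/3$. Choose $\Lambda\ge2/\sigma$ and support points $a=a_0,\dots,a_\Lambda=a'$ whose consecutive differences are at most $\rho$, allowing repetitions. These are the targets on the path. The targets in the two trees are $a$ and $a'$. We construct ideal beliefs and then show that actual beliefs stay close to them.

**Trees.** In the first tree, the ideal belief $z^\lambda$ at height $\lambda$ above the anchors is given by $z^0_t=y_t$, $z^\lambda_0=a$ and

$$z^\lambda_{t+1}=(1-\eta)z^\lambda_t+\eta z^{\lambda-1}_t.$$

The difference $v^\lambda=z^{\lambda-1}-z^\lambda$ satisfies $v^\lambda_{t+1}=(1-\eta)v^\lambda_t+\Delta z_t^{\lambda-1}$ and $\Delta z_t^\lambda=\eta v_t^\lambda$. Induction on $\lambda$ and $t$ gives $|v_t^\lambda|\le\rho$.

Set $y_t=a$ for $t<0$. Then $z^D_t=\mathbb E\,y_{t-X}$, where $X$ is a sum of $D$ independent geometric variables on $\{1,2,\dots\}$ with parameter $\eta$. So $|\Delta z_t^D|$ is at most the total variation distance $\nu$ between $X$ and $X+1$. The law of $X$ is unimodal, so $\nu$ equals its largest atom and tends to zero as $D\to\infty$. The second tree is treated in the same way.

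**Path.** Let the two ends follow the ideal beliefs of the roots. Let the interior start at its targets and update with no links cut. By linearity, the solution is the sum of two parts.

The first part starts from the targets and has its ends frozen. Its consecutive differences evolve by convex combinations, so they remain at most $\rho$ in absolute value.

The second part starts from zero. Its ends lie in $[-1,1]$ and move by at most $\nu$ per period. Subtract the linear interpolation between these ends. The remainder vanishes at the ends and is forced by at most $\nu$ per period. One update lowers the function $j\mapsto j(\Lambda-j)$ by exactly $\eta$ at interior positions. By induction, the remainder at position $j$ is at most $\nu j(\Lambda-j)/\eta$ in absolute value.

Adjacent ideal beliefs on the path thus differ by at most $\rho+2/\Lambda+\nu\Lambda^2/\eta$. Choose $D$ so large that this is at most $\rho+2\sigma$.

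**Actual beliefs.** Choose $b$ and $\delta$ with $\delta+D/b\le\sigma/2$. Suppose all links of the bridge are live in period $t$. A member of a tree has $b$ children and one other neighbour. Her update differs by at most $\eta/b$ from one that puts weight $1-\eta$ on herself and $\eta$ on the mean of her children.

By induction on time, a member at height $\lambda$ is within $\delta+\lambda/b$ of her ideal belief up to period $t+1$. Members on the path average their errors, so they are within $\delta+D/b$. Adjacent beliefs in period $t+1$ therefore differ by at most $\rho+3\sigma=r$, and all links remain live. ∎

**Lemma A.8.** *Let Assumption 1 hold. Fix a bridge shape with $\chi$ vertices, a set of ranks of positive measure for each vertex, and $M$ with $\Pr(w_i\in[1/M,M])>0$. Let $C\ge(\beta+1)\chi+1$ be fixed and suppose $d^C\le n$. W.h.p. there are at least $n/d^C$ link-disjoint bridges whose vertices have ranks in the given sets and whose anchors have sociability in $[1/M,M]$.*

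*Proof.* Assign a separate block of $\lfloor n/\chi\rfloor$ agents to each vertex of the shape. An agent in a block is a *candidate* if her rank is in the required set and her sociability is in $(1/d,2/d]$ for a member, or in $[1/M,M]$ for an anchor. W.h.p. each block has at least $cnd^{-\beta}$ candidates, where $c$ denotes positive constants. Condition on ranks and sociabilities, and let $X$ count the selections of one candidate per block that form a bridge.

Each of the $\chi-1$ required links has probability at least $c/(nd)$. A member's link probabilities are uniformly $o(1)$ and sum to at most $3H$. So the members have no other links with probability at least $c$. Hence $\mathbb EX\ge cnd^{-(\beta+1)\chi}\ge cd\cdot n/d^C$, which diverges.

Two distinct selections that share a member cannot both be bridges. Her neighbours determine who occupies the adjacent positions, and continuing through the members determines the whole selection. In particular, the bridges counted by $X$ are link-disjoint.

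Now take two selections with no common member. The only pairs relevant to both join a member of one to a member of the other. There are at most $\chi^2$ such pairs, and both selections require them to be absent. The joint probability is thus $1+o(1)$ times the product of the two probabilities. So $\operatorname{Var}X\le\mathbb EX+o((\mathbb EX)^2)$, and Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 1.** For (ii), almost surely any two signals on opposite sides of the longest hole differ by more than $r$. Each side then averages only within itself, so the two stay at least $r$ apart. Both have positive limiting population shares. We now prove (i).

**Step 1: choosing the bridges.** In each camp pick a rank $m_g^*\in J_g$ at which every $u_t$ is continuous. This excludes only countably many points. Strict monotonicity gives $|\Delta u_t(m_g^*)|<\eta r$ for each $t$, and these increments tend to zero. So there is $\rho\in(\operatorname{gap}(F),r)$ with $|\Delta u_t(m_g^*)|\le\eta\rho$ for all $g$ and $t$.

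For each $g<L$, apply Lemma A.7 to $u_0(m_g^*)$ and $u_0(m_{g+1}^*)$, and let $\delta$ be the smallest of the resulting values. By continuity and Lemma A.1(a), $m_g^*$ has a compact neighbourhood $W_g\subset J_g$ on which $|u_t-u_t(m_g^*)|\le\delta/2$ for all $t$.

Require members' signals to be within $\delta$ of their targets, and the anchors of the two trees to have ranks in $W_g$ and $W_{g+1}$. Lemma A.8 gives a constant $C$ such that, if $d^C\le n$, w.h.p. there are $n/d^C$ link-disjoint bridges of each of these $L-1$ kinds. If $L=1$, no bridges are needed and we take $C=\delta=1$.

Set $A=C+2$ and $t^*=\lfloor d^A\rfloor$. The constant $A$ depends only on $F$, $q$, $\eta$ and $\beta$.

**Step 2: most bridges survive.** Fix any $\epsilon\le\min\{\delta,\eta\rho/3\}$. Apply Lemma A.6 with $B=2C+4$. Take $I_g\supseteq W_g$ and $M$ large enough to cover the anchors and, w.h.p., all but $\epsilon n$ agents. Take $\tau$ large enough that also $|u_\tau(m_g^*)-\alpha_g|\le\epsilon$.

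There are at most $n/d^{2C+4}$ exceptional agents in Lemma A.6(b). By Lemma A.3(c) they have at most $nd^{-C-1/2}$ links in total. Hence at least $n/(2d^C)$ bridges of each kind have no exceptional anchor.

Consider the sequence that equals $u_t(m_g^*)$ for $t\le\tau$ and $y_{gt}$ afterwards. It moves by at most $\eta\rho$ per period, since the step at the junction is at most $3\epsilon$. A non-exceptional anchor in camp $g$ stays within $\delta$ of it, by Lemma A.2 up to period $\tau$ and by Lemma A.6 afterwards. Lemma A.7 shows that all these bridges are intact in period $t^*$.

**Step 3: the camps meet.** By Lemma A.4, the squared differences across all links that are live in period $t^*$ sum to

$$KE_{t^*}\le\frac{2Hnd}{\eta\,d^{C+2}}.$$

The intact bridges of a given kind are link-disjoint, so on one of them the squared differences sum to at most $4H/(\eta d)$. This bridge has a fixed size, so its anchors' beliefs differ by $o(1)$. Therefore $|y_{gt^*}-y_{g+1,t^*}|\le2\epsilon+o(1)$ for each $g<L$.

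In period $t^*$, all but $(\epsilon+o(1))n$ beliefs thus lie in an interval of length $2L\epsilon+o(1)$. Since $\epsilon$ can be arbitrarily small and $t^*$ does not depend on it, Lemma A.5 applies. ∎

**Proof of Theorem 2.** Fix $0<a\le\min\{r,(1-r)/2\}$ and $\pi\in(0,1)$. For small $\epsilon>0$, let $F$ spread mass $\pi$ uniformly on $[\epsilon,a+\epsilon]$ and mass $1-\pi$ uniformly on $[a+r,2a+r]$. Then $\operatorname{gap}(F)=r-\epsilon$.

In period 0 of the continuum society, each rank is linked to all of its own group and to a mass of at most $\epsilon/a$ in the other. On the lower and upper groups respectively,

$$u_1\le a+\epsilon-\frac{\eta\pi a}2+\frac{\eta\epsilon}a,\qquad u_1\ge a+r+\frac{\eta(1-\pi)a}2-\frac{\eta\epsilon}a.$$

The groups are then at least $r+\eta a/2-\epsilon(1+2\eta/a)$ apart, which exceeds $r$ for small $\epsilon$.

On well-connected networks the whole population is representative w.h.p. By Lemma A.2, every agent in one group is more than $r$ from every agent in the other in period 1. All links between the groups are cut, and each group subsequently averages only within itself. ∎

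**Proof of Proposition 2.** Here $u_0(m)=m$. Suppose $u_0,\dots,u_t$ are 1-Lipschitz, so that $N_t=N_0$. Then $u_{t+1}$ is Lipschitz, and for almost every $m$,

$$\begin{aligned}u'_{t+1}(m)={}&\big(1-\eta|N_0(m)|\big)u_t'(m)+\eta\mathbf 1\{m+r<1\}\big(u_t(m+r)-u_t(m)\big)\\&+\eta\mathbf 1\{m>r\}\big(u_t(m)-u_t(m-r)\big).\end{aligned}$$

This is at most 1, because $|N_0(m)|\ge r\mathbf 1\{m+r<1\}+r\mathbf 1\{m>r\}$. By induction every $u_t$ is 1-Lipschitz, and ranks within $r$ of each other are linked for ever.

Lemma A.1(c) now implies that there is one camp. Its belief is $\frac12$ because $\int u_t$ is conserved, and the Lipschitz bound makes the convergence uniform on $(0,1)$.

On well-connected networks, Lemma A.2 puts every belief within any given $\epsilon$ of $\frac12$ in some fixed period, and averaging keeps it there. On random networks, combine Proposition 1 with Lemma A.5. ∎

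**Proof of Proposition 3.** Use the distribution in the proof of Theorem 2 with $r=0.3$, $a=0.15$ and $\pi=0.4$. Then $F(\frac12)=0.6$ and $\mu=0.345+0.4\epsilon$.

For small $\epsilon$, the upper group of the continuum society is unlinked from the lower group in period 1. Its beliefs lie in $[0.45,0.6]$, so it stays fully linked within itself. It converges uniformly to its period-1 mean, which is at least $0.525-\eta\epsilon/a>\frac12$. Hence there is $t_0$ such that the infimum of $u_t$ on this group exceeds $\frac12$ for all $t\ge t_0$.

By Lemma A.2, on both classes of networks the Right's vote share tends to $0.6$ in each fixed period $t\ge t_0$. On well-connected networks, w.h.p. the whole upper group is cut off and above $\frac12$ in period $t_0$, so it stays there. On the networks of Theorem 1(i), society learns $\mu<\frac12$ by period $d^A$. The Left's vote share then tends to one, uniformly over all later periods. ∎
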